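# Sequential Sampling with Few States: Time–Memory Trade-offs and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many tosses are needed to estimate the bias of a coin within $\epsilon$, with confidence $1-\delta$, by a sequential algorithm that has a free clock but only $W$ memory states. Put $L=\ln(1/\delta)$, and let $\epsilon\le1/32$ and $\delta\le1/8$. We prove that the answer is
$$\Theta\Big(\frac{L}{\epsilon^2}+\frac{L^2}{W\epsilon^3}\Big),$$
provided that $W\ge C(L+\ln^2(1/\epsilon))$ for an absolute constant $C$, and that $W$ is at least a fixed positive power of $1/\epsilon$. Without the last condition, our bounds differ by a factor $\epsilon^{-O(1/\ln W)}$. In this range, estimating an unknown bias thus costs no more than telling two given coins apart. We derive corresponding trade-offs for the relative approximation of a frequency and, up to a doubly logarithmic term, of an advantage. At constant confidence, $O(\sqrt t)$ states suffice to reach error $O(1/\sqrt t)$ at one prescribed time $t$. In contrast, keeping the error at $t^{-1/2+o(1)}$ at all times requires $t^{1-o(1)}$ states.

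**Key words:** Sequential sampling, finite memory, coin problem, time–memory trade-offs, data streams.

## 1 Introduction

Gavaldà and Watanabe [11] proposed to base sequential sampling on one component, an *estimator* that never stops and reports ever better approximations of an unknown quantity. A task is solved by running the estimator until its accuracy suffices. Their generic estimator reports the observed frequency. They remark that an alternative is hard to imagine, and they leave open whether a better algorithm exists.

If only examples are counted, there is little to gain. On a data stream, however, memory is a second resource. We measure it by the number $W$ of states that the algorithm can be in at a given time. As usual for read-once branching programs, the clock, which does not depend on the data, is not charged. The generic estimator keeps a count, so it uses about $1/\epsilon^2$ states to reach absolute error $\epsilon$.

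There is a tempting argument that this is necessary for a time-optimal algorithm. To improve the error from $2\epsilon$ to $\epsilon$, one must remember which of about $1/\epsilon$ intervals contains the bias, and run a counter with about $1/\epsilon$ values to split that interval. We show that the conclusion holds for estimators that never stop, but fails for the tasks that they are meant to solve. A counter modulo roughly $1/\epsilon$ finds the *last* significant digit of the bias without knowing the others. The remaining digits can then be found from right to left, at geometrically decreasing cost.

Our contributions are the following.

1. We determine the time needed for absolute $(\epsilon,\delta)$-approximation with $W\ge C(L+\ln^2(1/\epsilon))$ states, within a factor $O(\epsilon^{-C/\ln W})$ (Theorems 1 and 2). This factor is constant when $W\ge\epsilon^{-c}$ for a fixed $c>0$.
2. Under similar conditions on $W$, we do the same for the two tasks of [11], frequency and advantage estimation, with an additional doubly logarithmic term for the latter (Theorems 3–6). The lower bounds apply to all algorithms, at each frequency up to $1/2$ and each advantage up to $1/4$.
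3. We find the exponents of the different trade-off obeyed by estimators that never stop (Theorems 7 and 8).

For a summary, fix $\delta$ and allow $t^a$ states, where $0<a\le1$. Ignoring factors $t^{o(1)}$ in memory and error, the best error obtainable within $t$ tosses is $t^{-b}$, with $b$ as follows.

| Requirement on the algorithm | Best exponent $b$ |
|---|---|
| may stop at any time up to $t$ | $\min\{1/2,\ (1+a)/3\}$ |
| must stop exactly at time $t$ | $\min\{1/2,\ a\}$ |
| must meet the bound at every time $t$ | $\min\{a,\ (1+a)/4\}$ |

## 2 Previous Work

**Example 1 (unlimited memory).** Lipton and Naughton [16] approximate a frequency $\mu$ within relative error $\epsilon$ in time $O(L/(\epsilon^2\mu))$, by counting up to $O(L/\epsilon^2)$ successes. Dagum et al. [8] proved this time optimal; see [17] for further instance-optimal algorithms. Iterated logarithms are unavoidable in advantage estimation [10] and for estimators that never stop [9].

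**Example 2 (automata without a clock).** Hellman and Cover [12] determined the best error of a finite automaton that tests two hypotheses. Leighton and Rivest [15] showed that mean squared error $\epsilon^2$ takes $\Theta(1/\epsilon^2)$ states, however long the input is. Berg et al. [1] achieved this deterministically, and Jain and Tyagi [13] treated relative error. See the survey [2]. Cover [7] showed that a clock changes the picture when time is unlimited.

**Example 3 (the coin problem).** Here a program with a clock must distinguish biases $1/2\pm\epsilon$ using $n$ tosses [6]. Braverman, Garg and Woodruff [4] proved an $\Omega(\log n)$-bit lower bound at the statistical limit. The closest work to ours is that of Braverman, Garg and Zamir [5]. They located the transition from logarithmic to polynomial width at $\epsilon=n^{-1/3}$, which gives the number of bits for this testing problem up to constant factors. Our subject is estimation, and we count states, where a constant factor in bits becomes an exponent.

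We borrow several ideas. Recovering a number from coarse measurements of its multiples modulo 1 comes from Kitaev's phase estimation [14]. The exponent 3 for testing, and the use of recursion without a stack, are due to [5]. Our lower bound compares a linear and a quadratic potential, as Paterson et al. [18] do for the overhang of a stack of blocks. Its factor $L^2$ has a counterpart for read-once formulas [3].

## 3 Our Framework and a Digit-by-Digit Algorithm

The input is a sequence of independent tosses $X_1,X_2,\dots\in\{0,1\}$ with unknown mean $p$. A *program* has a finite set of states at each time $t\ge0$, and a single initial state. Its next state is drawn from a distribution that may depend arbitrarily on $t$, the present state, and $X_{t+1}$. Some states halt and carry an answer, so the answer may depend on the stopping time. The *width* is the largest number of states at any one time. Time counts all tosses, including those that are ignored.

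A program is *sound* for a task if, on every input coin, it halts with a wrong answer with probability at most $\delta$. It *takes time $T$ on $p$* if, with probability at least $1-\delta$, it halts within $T$ steps with a correct answer. As in [11], this is a high-probability bound and not an expectation.

Throughout, $\epsilon\le1/2$, $\delta\le1/8$ and $L=\ln(1/\delta)$. The letter $C$ denotes a sufficiently large absolute constant, which may change between statements. For a given width $W$ we write
$$B(\epsilon,L)=\frac{L}{\epsilon^2}+\frac{L^2}{W\epsilon^3}.$$

**Theorem 1.** If $W\ge C(L+\ln^2(1/\epsilon))$, there is a program of width at most $W$ that always halts within
$$C\,\epsilon^{-C/\ln W}\,B(\epsilon,L)$$
steps and, for every $p\in[0,1]$, returns $p$ within $\epsilon$ with probability at least $1-\delta$.

**Remark.** For constant $\delta$, this gives time $\epsilon^{-3-o(1)}$ with $O(\log\log(1/\epsilon))$ bits besides the clock. The state is then too small to hold the answer, which is read from the stopping time. A program that stops at a fixed time needs at least $1/(2\epsilon)$ states, since its answers must cover $[0,1]$.

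### 3.1 Two Scheduling Lemmas

A *block* is a program of fixed length whose final state determines an outcome. Blocks will serve as subroutines.

**Lemma 1.** Suppose that an outer block of length $n$ and width $w'$ reads, at each step, the outcome of a fresh run of an inner block of length $\tau$ and width $w$. The inner block may vary with the step. For every integer $g\ge1$, the combination can be run with length $n\lceil w'/g\rceil\tau$ and width at most $gw+2w'$.

**Proof.** To simulate one outer step, divide the outer states into $\lceil w'/g\rceil$ groups of size at most $g$. Give each group its own slot of $\tau$ tosses. The program is always in an outer state waiting for its slot, in a pair formed by a state of the present group and an inner state, or in a successor state waiting for the last slot to end. The slot used depends only on earlier events, so its tosses are fresh. □

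**Lemma 2.** Consider a decision tree of depth $D\ge1$ with at most 8 children per node. Each internal node carries a block of width at most $w$ whose outcome selects a child, and each leaf carries an answer. The tree can be run with width at most $w+8D$, in time at most 9 times the sum of the lengths of all its blocks.

**Proof.** Allocate consecutive slots to all nodes in depth-first preorder. An internal node gets the length of its block, and a leaf gets one step in which to halt. During the slot of a node $u$, a running program is either executing $u$ or waiting for a later node $u'$ whose parent it has executed. In the second case $u$ lies between that parent and $u'$ in preorder, so $u'$ is a child of a proper ancestor of $u$. Given the time, there are at most $8D$ possibilities for $u'$. Finally, there are at most 8 leaves per internal node. □

### 3.2 Implementation and Analysis

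**Step 1 (digits from right to left).** Let $\|\cdot\|$ denote distance to the nearest integer. A *measurement at frequency* $\omega$ of a coin with bias $x$ is a block that returns a number $y$. It is *accurate* if $\|\omega(y-x)\|\le1/16$. It has *level* $\ell$ if, for every $x$, it is inaccurate with probability at most $e^{-\ell}$. Levels are positive integers. Figure 1 shows our basic procedure, in which $F\ge1$ is a power of two.

```
procedure Locate(coin x, F, ℓ)
  y := measurement of x at frequency F and level ℓ;
  u := the multiple of 1/(8F) nearest to y, modulo 1/F;
  for j := 1 to log₂(2F) do
    ω := F/2^j;
    y := measurement of x at frequency ω and level ℓ + j;
    u := whichever u' in {u, u + 1/(2ω)} minimizes ‖ω(y − u')‖;
  end-for
  return the representative of u modulo 2 in [−1/2, 3/2)
```
Figure 1: Finding the Digits from Right to Left

With probability at least $1-2e^{-\ell}$, all measurements are accurate. We claim that then, after frequency $\omega$ has been processed, $u$ is within $1/(8F)$ of $x$ modulo $1/\omega$.

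At the start, measurement and rounding each contribute at most $1/(16F)$. In the loop, one of the two candidates has the claimed property by induction. It satisfies
$$\|\omega(y-u')\|\le\frac1{16}+\frac{\omega}{8F}\le\frac18,$$
so the other candidate has value at least $3/8$, and the right one is chosen. The last frequency is $1/2$. Hence Locate returns $x$ within $1/(8F)$.

As a decision tree, Locate has $16F$ leaves and at most $2^{j+2}$ nodes at depth $j$. We can afford a slot for every node because the length of a measurement will decrease roughly like $4^{-j}$.

**Step 2 (direct measurements).** For a power of two $\omega\ge1/4$, count the ones among $N=128(\ell+1)\omega^2$ tosses modulo $N/\omega$, and divide the residue by $N$. The result equals the observed frequency modulo $1/\omega$. By Hoeffding's inequality, this is a measurement of level $\ell$. Its width is $O(\ell\omega)$.

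**Proposition 1.** There is a deterministic block of length $O(L/\epsilon^2)$ and width $O(L/\epsilon)$ whose outcome, for every $p$, is within $\epsilon$ of $p$ with probability at least $1-\delta$.

**Proof.** Apply Lemma 2 to Locate with direct measurements, $\ell=\lceil L\rceil+1$ and $1/\epsilon\le F<2/\epsilon$. The total length is $\sum_jO(2^j(\ell+j)F^24^{-j})=O(\ell F^2)$. One extra state per leaf keeps the answer until the end. □

**Step 3 (phase coins).** To use fewer states we manufacture new coins. Let $Q\ge12$ be a constant multiple of 4, and let $\omega\ge1/2$ be a power of two. Toss a coin of bias $x$ a total of $N=Q\omega^2$ times, keeping the number $S$ of ones modulo $M=Q\omega$. The *cosine coin* outputs 1 with probability $(1+\cos(2\pi S/M))/2$, and the *sine coin* is defined likewise. Their biases are $(1+\operatorname{Re}z)/2$ and $(1+\operatorname{Im}z)/2$, where
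$$z(x)=\mathrm E\,\zeta^S=(1+x(\zeta-1))^N,\qquad\zeta=e^{2\pi\mathrm i/M}.$$
The variable $S/M$ has mean $\omega x$ and variance at most $1/(4Q)$. Therefore $|z(x)-e^{2\pi\mathrm i\omega x}|\le\pi^2/(2Q)$. Moreover,
$$z'(x)=\frac{N(\zeta-1)}{1+x(\zeta-1)}\,z(x)=2\pi\mathrm i\omega\,(1+O(1/Q))\,z(x).$$
We fix $Q$ so large that, for all such $\omega$ and all $x\in[0,1]$,
$$|z(x)-e^{2\pi\mathrm i\omega x}|\le\frac1{10},\qquad|z'(x)-2\pi\mathrm i\omega e^{2\pi\mathrm i\omega x}|\le\frac{\omega}{10}.\tag{1}$$

An *indirect measurement* estimates $\operatorname{Re}z$ and then $\operatorname{Im}z$, each within $1/10$, from $O(\ell)$ tosses of the two phase coins. It fails with probability at most $e^{-\ell}$. The first estimate is rounded to one of $O(1)$ values before the second is started, so this outer block has length and width $O(\ell)$. On success, the estimated point is within $1/4$ of $e^{2\pi\mathrm i\omega x}$. Since $\arcsin(1/4)<2\pi/16$, its argument divided by $2\pi\omega$ is a measurement of level $\ell$.

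**Step 4 (magnification).** Let $y$ be an accurate measurement of $x$ at frequency $F$. Choose the sine coin of frequency $F$ if $Fy$ is within $1/8$ of a multiple of $1/2$, and the cosine coin otherwise. Let $f$ be the bias function of the chosen coin. Then, for $x'\in[0,1]$,
$$|x'-x|\le\frac1{32F}\quad\Longrightarrow\quad|f(x')-f(x)|\ge\frac F2\,|x'-x|.\tag{2}$$
Indeed, let $\xi$ lie between $x$ and $x'$. Then $F\xi$ is within $1/8+1/16+1/32=7/32$ of a point where the chosen function, $\sin(2\pi\,\cdot)$ or $\cos(2\pi\,\cdot)$, is steepest. By (1), $|f'(\xi)|\ge\pi F\cos(7\pi/16)-F/20>F/2$.

**Step 5 (conclusion).** Let $E$ be the least power of two with $E\ge1/\epsilon$. Take powers of two $F_0,\dots,F_k\ge2$ with
$$\prod_{i=0}^k(F_i/2)=E,\tag{3}$$
and put $\ell=\lceil L+\ln(3(k+1))\rceil$. The algorithm is the following decision tree, in which all measurements are indirect. We name each coin by its bias, starting with $x_0=p$.

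(a) For $i=0,\dots,k-1$, measure $x_i$ at frequency $F_i$ and level $\ell$. Choose $f_i$ as in Step 4, retain only this binary choice, and define the coin $x_{i+1}=f_i(x_i)$.

(b) For $i=k,k-1,\dots,0$, compute $u_i=\mathrm{Locate}(x_i,8F_i,\ell)$.

(c) Return a point $x'_0\in[0,1]$ whose iterates $x'_{i+1}=f_i(x'_i)$ satisfy $|x'_i-u_i|\le1/(64F_i)$ for all $i\le k$. If there is none, return 0.

Part (c) only specifies the label of a leaf. With probability at least $1-3(k+1)e^{-\ell}\ge1-\delta$, every executed measurement is accurate. In that case $p$ satisfies the conditions in (c), so the returned point does too. Hence $|x'_i-x_i|\le1/(32F_i)$ for all $i$. Applying (2) repeatedly, we obtain
$$|x'_0-p|\le|x'_k-x_k|\prod_{i<k}\frac2{F_i}\le\frac1E\le\epsilon.$$

### 3.3 Efficiency

We now choose the parameters and complete the proof of Theorem 1. Let $F_0$ be the largest power of two not exceeding $\min\{2E,W/(16Q)\}$, and put $g=\lfloor W/(16QF_0)\rfloor$. Then $gF_0=\Theta(W)$.

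If $F_0=2E$, take $k=0$. Otherwise $g=1$, and we satisfy (3) using as few further powers of two $F_i\in[4,\sqrt W]$ as possible. Since $W$ exceeds a large constant, $\sqrt W/4\ge W^{1/3}$. Thus
$$k\le1+\frac{3\ln E}{\ln W}\qquad\text{and}\qquad k\le\log_2E.\tag{4}$$
Phase coins over $x_0$ read the input directly. Phase coins over $x_i$, for $i\ge1$, are implemented by Lemma 1 with groups of size one. Measurements use Lemma 1 with groups of size $g$, and the whole tree is run by Lemma 2.

*Width.* Every phase coin has width at most $8QF_0+16Qk\sqrt W$. Every level is $O(L+\ln E)$, and the tree has depth $O(\ln E)$. Since $g>1$ only when $k=0$, the total width is at most
$$W/2+16Qk\sqrt W+O(L+\ln E).$$
By (4) and the hypothesis on $W$, this is at most $W$.

*Time.* Let $\tau_i$ be the length of a phase coin of frequency $F_i$ over $x_i$. Then $\tau_0=QF_0^2$ and $\tau_i=Q^2F_i^3\tau_{i-1}$, so (3) gives
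$$\tau_k=Q^{2k+1}(2^{k+1}E)^3/F_0.$$
Put $m=\ell+\ell^2/g$. In the Locate tree for $x_i$, a phase coin at depth $j$ has length $O(4^{-j}\tau_i)$. A measurement at that depth therefore has length $O((j+1)^24^{-j}m\tau_i)$. Summing over at most $2^{j+2}$ nodes per depth, one copy of this tree has total length $O(m\tau_i)$. The number of its copies is
$$2^k\prod_{j>i}(128F_j)\le2^k\tau_k/\tau_i.$$
Part (a) has fewer than $2^k$ nodes, each of length $O(m\tau_k)$. Since $\ell=O((k+1)L)$, the total time is
$$O\big((k+1)2^km\tau_k\big)=2^{O(k+1)}\Big(\frac{LE^3}{F_0}+\frac{L^2E^3}{gF_0}\Big).$$
If $F_0=2E$, the first term in parentheses is $O(L/\epsilon^2)$. Otherwise $g=1$, and the first term is at most the second. The second is always $O(L^2/(W\epsilon^3))$. Together with (4), this proves Theorem 1. □

### 3.4 A Lower Bound

A *node* is a pair consisting of a time and a state. A *tester* for $0<p_0<p_1<1$ is a program of bounded length that answers $i$ with probability at least $1-\delta$ when $p=p_i$, for $i=0,1$. Put $q_i=1-p_i$ and
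$$\lambda=\ln\frac{p_1q_0}{p_0q_1},\qquad\alpha=\sqrt{p_0p_1},\qquad\beta=\sqrt{q_0q_1},\qquad\kappa=\frac\alpha\beta+\frac\beta\alpha.$$

**Lemma 3.** If $\lambda\le1$, every tester has at least $\kappa\ln^2(1/(2\delta))/(3\lambda^3)$ non-halting nodes.

**Proof.** For a run started at node $u$, let $a_u$ and $b_u$ be the error probabilities under $p_0$ and $p_1$. Define
$$\phi_u(x)=a_ue^{-x/2}+b_ue^{x/2}.$$
Halting nodes give $e^{\pm x/2}$. List the other nodes as $u_1,\dots,u_s$ by decreasing time, and put
$$R_j=\min\{e^{-|x|/2},\phi_{u_1},\dots,\phi_{u_j}\}.$$

*One node changes the minimum on a short interval.* The operator
$$(Pf)(x)=\alpha f\big(x+\ln(p_1/p_0)\big)+\beta f\big(x+\ln(q_1/q_0)\big)$$
fixes $e^{x/2}$ and $e^{-x/2}$, and hence fixes $\phi=\phi_{u_j}$. Conditioning on the toss read at $u_j$ gives
$$\phi(x)=\alpha\,\mathrm E\,\phi_{u'}\big(x+\ln(p_1/p_0)\big)+\beta\,\mathrm E\,\phi_{u''}\big(x+\ln(q_1/q_0)\big),$$
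where $u'$ and $u''$ are the random successors on 1 and on 0. Thus $\phi\ge PR_{j-1}$. In particular, every $R_j$ is positive. The function $d=R_{j-1}-\phi$ satisfies $Pd\le0$, that is,
$$\alpha\,d(y+\lambda)+\beta\,d(y)\le0\quad\text{for all }y.\tag{5}$$
The set $I_j=\{d>0\}$ is an open interval, because it is defined by strict inequalities that are linear in $e^x$. By (5) it contains no two points at distance $\lambda$, so its length is at most $\lambda$.

Put $h_j=-\ln R_j$. This function is $1/2$-Lipschitz, is at least $|x|/2$, and equals $|x|/2$ outside a bounded set. The increment $\gamma_j=h_j-h_{j-1}$ is nonnegative and vanishes outside $I_j$. Let $A_j=\int\gamma_j$.

Fix $y\in I_j$. Applying (5) at $y$ and at $y-\lambda$ gives $d(y+\lambda)+d(y-\lambda)\le-\kappa d(y)$. We also have $R_j(y)=\phi(y)$, $d(y)\ge\phi(y)\gamma_j(y)$ and $y\pm\lambda\notin I_j$. Hence
$$R_j(y+\lambda)+R_j(y-\lambda)\le R_j(y)\big(2\cosh(\lambda/2)-\kappa\gamma_j(y)\big).$$
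The arithmetic–geometric mean inequality, together with $\ln z\le z-1$ and $2\cosh(\lambda/2)-2\le\lambda^2/2$, yields
$$D_j(y):=h_j(y+\lambda)+h_j(y-\lambda)-2h_j(y)\ge\kappa\gamma_j(y)-\lambda^2/2.\tag{6}$$

*A quadratic potential.* Define
$$\Psi_j=\int\Big(\frac{\lambda^2}4-\big(h_j(x+\lambda)-h_j(x)\big)^2\Big)dx.$$
The integrand is nonnegative and has bounded support. At most one of $x$ and $x+\lambda$ belongs to $I_j$. Expanding the squares, and then using (6) and Cauchy–Schwarz, we get
$$\Psi_j-\Psi_{j-1}=\int_{I_j}(2\gamma_jD_j+2\gamma_j^2)\ge\frac{2\kappa A_j^2}{\lambda}-\lambda^2A_j.$$
Write $h=h_s$ and $A=\sum_jA_j=\int(h(x)-|x|/2)\,dx$. Summing over $j$ and using Cauchy–Schwarz again,
$$\Psi_s\ge\frac{2\kappa A^2}{s\lambda}-\lambda^2A.\tag{7}$$

To bound $\Psi_s$ from above, put $G(x)=h(x+\lambda)-h(x)$. Bound the integrand by $\lambda(\lambda/2-G(x))$ for $x\ge-\lambda/2$, and by $\lambda(\lambda/2+G(x))$ for $x<-\lambda/2$. Each of the two integrals telescopes to $\lambda\int_{-\lambda/2}^{\lambda/2}h$. Therefore $\Psi_s\le\lambda^2(2h(0)+1)$.

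The initial node shows that $h(0)\ge\ln(1/(2\delta))>1$. The Lipschitz property gives $A\ge h(0)^2$, and so $\Psi_s\le5\lambda^2A$. Now (7) gives $s\ge\kappa A/(3\lambda^3)$, which proves the lemma. □

**Theorem 2.** Let $v=p_0(1-p_0)$ and $0<\Delta=p_1-p_0\le v/2$. Suppose that no answer of a task is correct for both $p_0$ and $p_1$. If a sound program of width $W$ takes time $T$ on $p_0$, then
$$T=\Omega\Big(\frac{Lv}{\Delta^2}+\frac{L^2v^2}{W\Delta^3}\Big).$$
In particular, absolute approximation with $\epsilon\le1/32$ takes time $\Omega(B(\epsilon,L))$ on every $p_0\in[1/4,3/4]$.

**Proof.** Answer 0 if the program halts within $T$ steps with an answer that is correct for $p_0$, and answer 1 otherwise. This is a tester with at most $WT$ non-halting nodes.

Between $p_0$ and $p_1$ we have $p(1-p)\ge v/2$, so $\lambda\le2\Delta/v\le1$. Both $p_1/p_0$ and $q_1/q_0$ lie in $[1/2,3/2]$, so $\kappa\ge1/(4v)$. Lemma 3 gives the second term.

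For the first term, recall that the two error probabilities of any test sum to at least $\frac12e^{-K}$, where $K$ is the Kullback–Leibler divergence between the two distributions [19, Lemma 2.6]. For $T$ tosses, the divergence of the $p_1$-coin from the $p_0$-coin is at most $T\Delta^2/v$. Hence $T\ge(v/\Delta^2)\ln(1/(4\delta))$. The last assertion follows with $\Delta=3\epsilon$. □

## 4 Case Study (1): Frequency Estimation

Here $\mu=p>0$, and an answer is correct if it is within $\epsilon\mu$ of $\mu$.

### 4.1 An Upper Bound

**Theorem 3.** If $W\ge C(L+\ln^2(1/\epsilon))$, there is a sound program of width at most $W$ that takes time $O(\epsilon^{-C/\ln W}B(\epsilon,L)/\mu)$ on every $\mu\in(0,1]$.

**Proof.** There is one stage for each $r=1,2,4,\dots$. It uses the OR of $r$ tosses, which is a coin of bias $x=1-(1-p)^r$. Running a program on this coin multiplies its length by $r$ and its width by at most 2.

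The stage first tosses this coin $N$ times, where $N$ is a multiple of 4 and a sufficiently large $\Theta(L)$. It *fires* if at least $N/4$ ones appear. In that case it applies Theorem 1 to $x$, with parameters $\epsilon/256$, $\delta/2$ and $\lfloor W/3\rfloor$. It clips the result $\hat x$ to $[0,1]$ and returns $1-(1-\hat x)^{1/r}$. Otherwise it idles through the slot reserved for this estimation.

A stage fires with probability at most $2^N(rp)^{N/4}=(16rp)^{N/4}$. Over the stages with $rp<1/32$, these bounds sum to at most $2\cdot2^{-N/4}\le\delta/4$. The first stage with $rp>1/2$ has $rp\le1$ and $x>0.39$. By Hoeffding's inequality it fires, if reached, with probability at least $1-\delta/4$. So with probability at least $1-\delta/2$, the first stage to fire has $1/32\le rp\le1$.

Suppose also that $|\hat x-x|\le\epsilon/256$. If $r=1$, the answer is correct. If $r\ge2$, then $p\le1/2$ and $x\le1-4^{-rp}\le3/4$. The map $x\mapsto1-(1-x)^{1/r}$ has derivative at most $8/r$ on $[0,7/8]$. The error is therefore at most $\epsilon/(32r)\le\epsilon p$. The stage lengths are proportional to $r$, and summing over $r\le1/p$ gives the time bound. □

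### 4.2 A Lower Bound

**Theorem 4.** Let $\epsilon\le1/32$. On every $\mu\in(0,1/2]$, every sound program of width $W$ for frequency estimation needs time $\Omega(B(\epsilon,L)/\mu)$.

**Proof.** Take $p_0=\mu$ and $p_1=(1+3\epsilon)\mu$ in Theorem 2. No answer suits both, since $(1-\epsilon)(1+3\epsilon)>1+\epsilon$. Also $\mu/2\le v\le\mu$ and $\Delta=3\epsilon\mu\le v/2$. □

### 4.3 Efficiency

By these theorems, $\Theta(L/\epsilon)$ states are necessary and sufficient for the optimal time $O(L/(\epsilon^2\mu))$. The success counter of [16] has $\Theta(L/\epsilon^2)$ values. Neither quantity depends on $\mu$.

## 5 Case Study (2): Advantage Estimation

Now $p=1/2+\mu$ with $\mu>0$. Again, an answer is correct if it is within $\epsilon\mu$ of $\mu$.

### 5.1 An Upper Bound

**Theorem 5.** For all $\epsilon,\delta,W$ there is a sound program of width at most $W$ with the following property. On every $\mu$ such that $W\ge C(L+\ln^2(1/(\epsilon\mu)))$, it takes time
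$$O\Big((\epsilon\mu)^{-C/\ln W}\big[B(\epsilon\mu,L)+B(\mu,\,L+\ln\ln(4/\mu))\big]\Big).$$

**Remark.** The program does not know $\mu$. On advantages too small for the stated condition it remains sound, but it may not halt.

**Proof.** Stage $k=1,2,\dots$ has two slots, each using Theorem 1 with width $W-2$. The first estimates $\mu$ within $2^{-k-1}$, with failure probability $\delta/(2k(k+1))$. Instead of halting, it enters one of two waiting states, according to whether the estimate is at least $2^{-k}$. If it is, the second slot estimates $\mu$ within $\epsilon2^{-k-1}$, with failure probability $\delta/2$, and halts with that answer. If not, the program idles until the next stage. We include all stages for which Theorem 1 applies, and idle forever afterwards.

With probability at least $1-\delta$, all executed estimates are accurate. A second slot is then used only if $\mu\ge2^{-k-1}$, so its answer is correct. This proves soundness.

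Let $k^*$ be the least $k$ with $2^{-k}\le\mu/2$, so that $2^{-k^*}>\mu/4$. The condition on $W$ ensures that all stages up to $k^*$ are included. On the event above, the program halts by stage $k^*$. The bounds on the stage lengths grow at least geometrically, and the last one has the order claimed. □

### 5.2 A Lower Bound

**Theorem 6.** Let $\epsilon\le1/32$. On every $\mu\in(0,1/4]$, every sound program of width $W$ for advantage estimation needs time $\Omega(B(\epsilon\mu,L))$.

**Proof.** Apply Theorem 2 with $p_0=1/2+\mu$ and $\Delta=3\epsilon\mu$. Here $v\ge3/16$, and the correct answers are disjoint as before. □

### 5.3 Efficiency

Suppose that both theorems apply and that $W\ge(\epsilon\mu)^{-c}$ for a fixed $c>0$. If $\ln\ln(4/\mu)\le L\epsilon^{-3/2}$, the second term in Theorem 5 is dominated by the first, and the optimal time is
$$\Theta\Big(\frac{L}{\epsilon^2\mu^2}+\frac{L^2}{W\epsilon^3\mu^3}\Big).$$
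For the remaining $\mu$, the gap is at most $O((\ln\ln(4/\mu))^2)$. In [11], advantage estimation is slower than frequency estimation by a factor of about $1/\mu$. When memory is the bottleneck for both, the factor becomes $1/\mu^2$.

## 6 Case Study (3): Estimators That Never Stop

We return to the component proposed in [11], in its version with absolute error. An *estimator with schedule* $\epsilon_1\ge\epsilon_2\ge\dots>0$ is a non-halting program whose states are labelled by numbers. For every $p$, with probability at least $1-\delta$, its label must be within $\epsilon_t$ of $p$ at all times $t\ge1$. Let $W_t$ be a nondecreasing bound on its number of states at time $t$.

### 6.1 An Upper Bound

**Theorem 7.** Fix $\delta$ and $0<b\le1/2$, and let $a=\max\{b,4b-1\}$. There is a deterministic estimator with $\epsilon_t=O((\ln\ln t/t)^b)$ and $W_t=O(t^a\ln\ln t)$ as $t\to\infty$.

**Proof.** Phase $k\ge1$ starts with a multiple $u\in[0,1]$ of $2^{1-k}$ that is within $2^{1-k}$ of $p$. Initially $u=0$. The phase makes a direct measurement at frequency $2^{k-3}$ and level $\ell_k=\lceil\ln(k(k+1)/\delta)\rceil$.

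If accurate, this gives $p$ within $2^{-k-1}$ modulo $2^{3-k}$, and the representative nearest to $u$ is the right one. Clipping it to $[0,1]$ and rounding to the nearest multiple of $2^{-k}$ restores the invariant. With probability at least $1-\delta$, all phases succeed.

Run the phase as one outer step of Lemma 1, with $w'=2^k+1$ and $g=\lceil2^{k(3-1/b)}\rceil$. Label each state by the old or new estimate that it contains. The length is $O(\ell_k2^{k/b})$ and the width is $O(\ell_k2^{ka/b})$. Pad the length to $\Theta(\ell_k2^{k/b})$. During phase $k\ge2$ we then have $t=\Theta(\ell_k2^{k/b})$ and error at most $2^{1-k}$, which gives both bounds. □

### 6.2 A Lower Bound

**Theorem 8.** For every estimator and every $T$ with $\epsilon_T\le1/16$,
$$W_T\ge\frac1{2\epsilon_T}\qquad\text{and}\qquad\sum_{t=1}^TW_t\epsilon_t=\Omega\Big(\frac{L^2}{\epsilon_T^3}\Big).$$
In particular, if $\epsilon_t=t^{-b+o(1)}$ with $0<b\le1/2$, then $W_t\ge t^{\max\{b,\,4b-1\}-o(1)}$.

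**Proof.** Every point of $[0,1]$ must be within $\epsilon_T$ of a label at time $T$. This gives the first inequality.

Draw $p_0$ uniformly from $[1/4,1/2]$ and put $p_1=p_0+3\epsilon_T$. Call a node at time $t\in[1,T]$ *near* if its label is within $4\epsilon_t$ of $p_0$. A given node is near with probability at most $32\epsilon_t$. So we can fix $p_0$ for which at most $32\sum_{t\le T}W_t\epsilon_t$ nodes are near.

Under either $p_0$ or $p_1$, a successful run visits only near nodes at times $1,\dots,T$. Make all other nodes at these times halt, with arbitrary answers. Make the near nodes at time $T$ halt, answering according to which of $p_0,p_1$ is closer to their label. The result is a tester with $\lambda\le16\epsilon_T\le1$ and $\kappa\ge2$. By Lemma 3,
$$1+32\sum_{t\le T}W_t\epsilon_t=\Omega(L^2/\epsilon_T^3).$$
The term 1 can be absorbed because $W_T\epsilon_T\ge1/2$. For the last assertion, bound the sum by $W_TT^{1-b+o(1)}$. □

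### 6.3 Efficiency

At $b=1/2$, Theorem 8 shows that the $t+1$ states of the generic estimator are optimal up to a factor $t^{o(1)}$. Proposition 1 reaches the same accuracy at a prescribed time with $O(\sqrt t)$ states, for constant $\delta$. Solving the task through an estimator with this convergence rate therefore squares the number of states, up to such factors.

## 7 Applications

### 7.1 Reproducing the Observed Frequency

Proposition 1 loses a constant factor in the number of tosses. This loss can be made arbitrarily small.

**Corollary 1.** For every $\eta\in(0,1/2)$ and all large $n$, there is a deterministic block of length $n$ and width $O_\eta(\sqrt n)$ whose outcome, for every $p$, is within $\eta/\sqrt n$ of $(X_1+\dots+X_n)/n$ with probability at least $1-\eta$. Width $\Omega(\sqrt n)$ is necessary.

**Proof.** Put $n_2=\lfloor\eta^3n/4\rfloor$, $n_1=n-n_2$ and $q=\lfloor\eta\sqrt n/4\rfloor$. Let $S$ be the sum of the first $n_1$ tosses. Count $S$ modulo $Jq$, for an integer $J=J(\eta)$, and then retain only $\lfloor S/q\rfloor$ modulo $J$. Keep this residue while applying Proposition 1 to the last $n_2$ tosses, with failure probability $\eta/4$ and accuracy $\Theta_\eta(1/\sqrt n)$. Call the result $\tilde p$. The width is $O_\eta(\sqrt n)$.

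By Chebyshev's inequality, $|S-n_1\tilde p|=O_\eta(\sqrt n)$ with probability at least $1-\eta/2$, where the constant does not depend on $J$. For large enough $J$, the residue and $\tilde p$ then determine $\lfloor S/q\rfloor$. Return $q\lfloor S/q\rfloor/n_1$, which is within $\eta/(2\sqrt n)$ of $S/n_1$.

The difference between $S/n_1$ and the frequency of all $n$ tosses has mean zero and variance at most $n_2/(4nn_1)\le\eta^3/(8n)$. Its absolute value exceeds $\eta/(2\sqrt n)$ with probability at most $\eta/2$. This proves the upper bound.

For necessity, the observed frequency is within $1/\sqrt n$ of $p$ with probability at least $3/4$. Hence every $p\in[0,1]$ must be within $2/\sqrt n$ of some outcome. □

Thus the empirical errors of $H$ Boolean hypotheses on one stream of $n$ independent examples can be obtained, each with this guarantee, using $H(\frac12\log_2n+O_\eta(1))$ bits and a shared clock. Ordinary counters use about $H\log_2n$ bits.

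### 7.2 Means of Bounded Variables

Suppose that the examples are independent copies of a variable $Y\in[0,1]$. Replace each example, as it arrives, by a random bit that equals 1 with probability $Y$. This needs no memory and produces a coin of bias $\mathrm E\,Y$. Theorems 1, 3 and 5 therefore hold, under the same conditions on $W$, for the mean of any such variable.
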